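# When does Markov boundary search need a backward phase?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when forward greedy search by conditional mutual information finds a Markov boundary without any pruning. For a fixed distribution of the candidate variables, the search succeeds for every nondegenerate target if and only if each variable outside the boundary is a noisy copy of one randomly chosen variable inside it. For a fixed directed acyclic graph (DAG), it succeeds for every faithful distribution if and only if two explicit patterns are absent. This criterion covers both the layerwise search of Gao and Aragam and the classical IAMB algorithm, and it can be checked in linear time. We then locate a phase transition in Erdős–Rényi DAGs with $d$ nodes and average degree $\alpha\log d$. The fraction of nodes at which the layerwise search never needs pruning tends to $\min\{1,1/(4\alpha)\}$. For IAMB, this fraction drops from one to zero at $\alpha=1/4$.

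## 1 Introduction

Many algorithms for learning a graphical model find the Markov boundary of one variable at a time. The usual procedure has two phases. The forward phase repeatedly adds the most informative candidate, and the backward phase removes those added by mistake. Mistakes are costly even if they are eventually removed, because each one multiplies the size of the tables that must be estimated afterwards.

Gao and Aragam (2021) observed that the forward phase sometimes makes no mistakes. They formalized this as the *possible parent selection* (PPS) condition and used it to learn nonparametric Bayesian networks from polynomially many samples. They treated polyforests, gave further examples with specially chosen parameters, and left the scope of the condition open.

We ask how dense a network can be before the backward phase becomes necessary. An Erdős–Rényi graph has many cycles once its average degree exceeds one, so the guarantee for polyforests stops there. We show that the true threshold is at average degree $\frac14\log d$. To locate it, we first characterize exactly when forward search can be misled.

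### 1.1 Contributions

1. *An exact recovery condition* (Theorem 3.1). Forward search recovers a set $S$ for every nondegenerate target on $S$ if and only if the conditional law of each other candidate is additive in $X_S$.
2. *A graphical characterization* (Theorem 4.1). Two forbidden patterns decide whether the PPS condition holds for all distributions faithful to a DAG. The candidates may be an ancestral set or all the other nodes. When a pattern is present, the search selects a wrong variable on an open set of binary parameters.
3. *A sharp threshold* (Theorem 5.1). For both kinds of search, we find the limiting fraction of nodes of a random DAG at which pruning is never needed. At constant average degree, the expected number of exceptional nodes is bounded independently of $d$.

### 1.2 Related work

Two-phase search goes back to Margaritis and Thrun (1999) and the IAMB algorithm of Tsamardinos et al. (2003). Analyses of these methods and their successors show that the forward phase returns a superset of the boundary, and then rely on pruning (Bresler, 2015; Borboudakis and Tsamardinos, 2019; Lee et al., 2026). Apart from Gao and Aragam (2021), the closest work is Netrapalli et al. (2010), who show that forward search suffices for Markov networks with large girth and correlation decay. Both papers give sufficient conditions. Ours are also necessary, and do not involve correlation decay.

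For linear regression, the corresponding question is answered by the exact recovery condition of Tropp (2004). Theorem 3.1 is its nonparametric counterpart. The mixtures that appear in it are those of Raftery (1985). Pfeffer (2001) showed that they are exactly the kernels whose output law is determined by the marginals of their inputs, and our proof uses the same linear algebra.

The random DAG model is due to Barak and Erdős (1984). We use the birth process description of its reachable sets (Simon et al., 1993) and the height of random recursive trees (Devroye, 1987; Pittel, 1994).

## 2 Preliminaries

**Notation.** Let $G$ be a DAG on $V=\{1,\dots,d\}$. We write $\mathrm{An}(v)$ for the ancestors of $v$, including $v$ itself, and similarly for sets. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. The *layer* $L(v)$ is the number of nodes on a longest directed path ending at $v$, and $A_j=\{v:L(v)\le j\}$. A path has distinct nodes and ignores edge directions unless it is called directed. An interior node is a *collider* if both of its path edges point into it. Logarithms are natural.

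**Graphical models.** Variables take finitely many values. Distributions are strictly positive, except for limiting examples that we perturb afterwards. A distribution is *faithful* to $G$ if it factorizes over $G$ and its conditional independences are exactly those given by $d$-separation. Lebesgue-almost every choice of binary conditional probability tables is faithful (Meek, 1995).

**Forward search.** Let $Y$ be a target and $X_A$ the candidates. The Markov boundary is the smallest $S\subseteq A$ with $Y\perp X_{A\setminus S}\mid X_S$. We call the elements of $S$ *members* and those of $A\setminus S$ *outsiders*. Forward search starts from $m=\emptyset$. It adds a maximizer of $I(Y;X_v\mid X_m)$ to $m$ for as long as the maximum exceeds a threshold $\kappa$.

**Condition 1** (PPS; Gao and Aragam, 2021). For every $m\subsetneq S$ and every outsider $\ell$,
$$I(Y;X_\ell\mid X_m)<\max_{c\in S\setminus m}I(Y;X_c\mid X_m).$$

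For any $S\subseteq A$, we say that $Y$ is a *target on* $S$ if $Y\perp X_{A\setminus S}\mid X_S$. It is *nondegenerate* if the maximum above is positive for every $m\subsetneq S$, in which case $S$ is its boundary. For a fixed law of $X_A$, the tables $P(Y\mid X_S)$ of degenerate binary targets lie in finitely many hyperplanes.

Nondegeneracy is needed even for polyforests, and should be added to Theorem 5.2 of Gao and Aragam (2021). Indeed, if $Y$ is a noisy parity of two out of three independent fair bits, both sides of Condition 1 vanish at $m=\emptyset$.

## 3 An exact recovery condition

We first fix the law of $X_A$ and a nonempty set $S\subsetneq A$, and let the target vary. A function of $x_S$ is *additive* if it has the form $\sum_{c\in S}g_c(x_c)$.

**Condition 2.** For every outsider $\ell$ and every value $z$, the function $x_S\mapsto P(X_\ell=z\mid X_S=x_S)$ is additive.

Define
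$$\eta=1-\min_{\ell\in A\setminus S}\sum_z\min_{x_S}P(X_\ell=z\mid X_S=x_S)<1.$$

**Theorem 3.1.**

*(a) If Condition 2 holds, then for every target on $S$, every $m\subsetneq S$ and every outsider $\ell$,*
$$I(Y;X_\ell\mid X_m)\le\eta\max_{c\in S\setminus m}I(Y;X_c\mid X_m).\tag{1}$$
*In particular, every nondegenerate target on $S$ satisfies Condition 1.*

*(b) If Condition 2 fails, some binary target on $S$ is independent of each member and dependent on an outsider. Hence, on a nonempty open set of binary targets, the most informative candidate is an outsider.*

The proof is in Appendix A. Because the independence in (b) is exact, another measure of pairwise dependence would fail in the same way.

For $\pm1$ variables, Condition 2 says that $\mathbb E[X_\ell\mid X_S]=\beta_0+\sum_c\beta_cX_c$. Tropp's condition $\sum_c|\beta_c|<1$ then holds automatically. The situation is the reverse of the linear Gaussian one, where linearity is automatic and the bound on the coefficients must be assumed.

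**Example 1.** Condition 2 allows dense and strong dependence. Let $X_A$ be draws from a Pólya urn with initial weights $\theta_z$ of total $\theta$. By exchangeability,
$$P(X_\ell=z\mid X_S)=\frac{\theta_z+|\{c\in S:X_c=z\}|}{\theta+|S|},$$
which is additive for every $S$.

**Remark 1.** Inequality (1) also controls estimation error. Suppose that the informations given subsets of $S$ are estimated to within $t\le\kappa(1-\eta)/(1+\eta)$. If an outsider has the largest estimate $\hat I$, then $\hat I-t\le\eta(\hat I+t)$, so $\hat I\le\kappa$. When $m=S$, we have $\hat I\le t\le\kappa$ directly. Thus no outsider is selected, however weak the signal.

## 4 A graphical characterization

We now fix the DAG and let the distribution vary. A *call* is a pair $(A,k)$ with target $X_k$ and $k\notin A$, of one of two kinds.

- In an *ancestral call*, $A$ is ancestral. Let $S$ consist of the nodes of $A$ that have a directed path to $k$ whose other nodes lie outside $A$. Gao and Aragam use the calls $(A_j,k)$ with $j<L(k)$.
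- In an *unrestricted call*, $A=V\setminus\{k\}$. Let $S$ consist of the parents of $k$, its children, and their other parents. This is the call made by IAMB.

Under faithfulness, $S$ is the Markov boundary. We say that a call is **safe** if Condition 1 holds for every distribution faithful to $G$.

**Definition 1.** An *obstruction* is either of the following.

- **(O1)** A path between two distinct members that has at most one collider, and whose interior is nonempty and consists of outsiders.
- **(O2)** A pair of edges $\ell\to a\leftarrow b$, where $a,b$ are members and $\ell$ is an outsider.

**Theorem 4.1.** *A call is safe if and only if it has no obstruction. If it has one, then on a nonempty open set of binary conditional probability tables, forward search with exact informations and sufficiently small $\kappa$ selects an outsider.*

The proof is in Appendix B. Condition 1 concerns all subsets of $S$, including those that the search never visits. The second statement shows that this costs nothing when the condition is required for all parameters.

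Every obstruction closes a cycle in the skeleton, so all calls in a polyforest are safe. For an ancestral call, this cycle has at most two colliders. Therefore all ancestral calls are safe in any DAG whose cycles each have at least three colliders.

**Example 2.** Uniqueness of directed paths does not suffice. Take the edges $a\to\ell\leftarrow b$, $u\to c$ and $a,b,c\to k$. Any two nodes are joined by at most one directed path, and the ancestors of $k$ form a tree. Yet $a\to\ell\leftarrow b$ is an obstruction for the call $(A_2,k)$.

## 5 Application to random DAGs

In the Erdős–Rényi DAG, each edge $i\to j$ with $i<j$ is present independently with probability $p=\lambda/d$.

**Theorem 5.1.**

*(a) The expected number of nodes $k$ that have an unsafe call $(A,k)$, of either kind, is at most $2(\lambda+2)^4e^{4\lambda}$.*

*Suppose further that $\lambda/\log d\to\alpha\in(0,\infty)$. Then the following limits hold in probability.*

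*(b) The fraction of nodes $k$ for which all calls $(A_j,k)$ with $j<L(k)$ are safe tends to*
$$\min\Big\{1,\frac1{4\alpha}\Big\}.$$

*(c) The fraction of nodes whose unrestricted call is safe tends to $1$ if $\alpha<1/4$, and to $0$ if $\alpha>1/4$.*

The proof is in Appendix C. The constant has a simple heuristic explanation. A node in position $xd$ has about $d^{\alpha x}$ ancestors, and a typical ancestor has about $d^{\alpha x}$ descendants before position $xd$. A late parent of $k\approx xd$ therefore shares an ancestor with about $d^{2\alpha x}$ candidates. Two such sets begin to meet when $d^{2\alpha x}$ exceeds $\sqrt d$, and this produces (O1). In an unrestricted call, almost every node has children near position $d$, so the effective value of $x$ is one.

For $1/4<\alpha<1/2$, the ancestors of almost every node still form a tree, by (5) below. The first failures are therefore caused by candidates that are not ancestors of the target, as in Example 2.

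## 6 Conclusion

We have characterized the distributions and the DAGs for which forward search needs no pruning, and have shown that the resulting threshold in random DAGs is at average degree $\frac14\log d$. Safety is a worst-case property, and the parameters that defeat an unsafe call depend on that call. It would be interesting to find the threshold for randomly drawn parameters, and to describe the critical window at $\alpha=1/4$.

## A Proof of Theorem 3.1

(a) Fix an outsider $\ell$. Subtracting from each additive term its minimum gives
$$P(X_\ell=z\mid x_S)=h_0(z)+\sum_{c\in S}h_c(z,x_c),$$
where $h_c\ge0$ and $h_0(z)=\min_{x_S}P(X_\ell=z\mid x_S)$. Sum over $z$ and vary one coordinate at a time. This shows that $\mu_c=\sum_zh_c(z,x_c)$ does not depend on $x_c$. With $\mu_0=\sum_zh_0(z)$, we have $\sum_{c\in S}\mu_c=1-\mu_0\le\eta$.

We may therefore generate $X_\ell$ in two steps. Draw an index $J\sim\mu$ independently of $(Y,X_S)$. Then draw $X_\ell$ from $h_c(\cdot,X_c)/\mu_c$ if $J=c$, and from $h_0/\mu_0$ if $J=0$. By data processing,
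$$I(Y;X_\ell\mid X_m)\le I(Y;X_\ell,J\mid X_m)=I(Y;X_\ell\mid X_m,J)\le\sum_{c\in S\setminus m}\mu_c\,I(Y;X_c\mid X_m).$$
This proves (1).

(b) Suppose that $f(x_S)=P(X_\ell=z\mid x_S)$ is not additive. Let $g\ne0$ be its residual after projection onto the additive functions in $L^2(P)$. For small $\epsilon>0$, define $Y\in\{\pm1\}$ by $\mathbb E[Y\mid X_A]=\epsilon g(X_S)$. Then $\mathbb E[Y\mid X_c]=0$ for every member $c$, so $Y$ is independent of $X_c$. On the other hand,
$$\operatorname{Cov}(Y,\mathbf 1\{X_\ell=z\})=\epsilon\,\mathbb E[gf]=\epsilon\,\mathbb E[g^2]>0.$$
The last claim follows by continuity of mutual information. ∎

## B Proof of Theorem 4.1

The case $S=\emptyset$ is trivial, so we assume $S\neq\emptyset$.

### B.1 Calls without an obstruction

Say that an outsider $v$ is *attached* to a member $c$ if some node has directed paths to both $v$ and $c$, possibly of length zero, that contain no member other than $c$. Starting from their last common node, these paths form a collider-free path from $c$ to $v$ whose other nodes are outsiders.

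Pattern (O1) occurs exactly when some outsider is attached to two members $a$ and $b$. In one direction, follow the collider-free path from $a$ until it first meets the one from $b$, and then follow the latter back to $b$. Only the meeting point can be a collider. In the other direction, split an (O1) path at its collider, or at any interior node if it has none.

This gives a linear-time test for obstructions. Propagate member labels through the outsiders, first against the edges and then along them, keeping at most two labels per node. Pattern (O2) is checked directly.

**Lemma B.1.** *Let $P$ factorize over a DAG, and let $T$ be any nonempty set of nodes. Regard the nodes of $T$ as members and all others as outsiders, and suppose that there is no obstruction. Given an outsider $\ell$, let $c$ be the member to which it is attached, or any member if there is none. Then $X_\ell\perp X_{T\setminus c}\mid X_c$.*

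*Proof.* For $v\in T\cup\{\ell\}$, let $U_v$ be the set of outsiders that have a directed path to $v$ with no member in its interior. We include $\ell$ in $U_\ell$. The ancestral set $U=\mathrm{An}(T\cup\{\ell\})$ is the union of $T$ and these sets. Put $C=U_\ell\cup U_c$.

Suppose that $u\in C$, and that $b$ is a member with $b\to u$ or $u\in U_b$. We claim that $b=c$. If $u\in U_\ell$, then $\ell$ is attached to $b$. If $u\in U_c$, then $u$ is attached to both $b$ and $c$. In either case the claim follows from the absence of (O1).

By the claim, every parent of a node in $C$ lies in $C\cup\{c\}$. Next, let $v\in U\setminus C$ have a parent $u\in C$. For some member $b$, either $v=b$ or $v\in U_b$. Then $u\in U_b$, so $b=c$. Since $v\notin U_c$, we get $v=c$. As (O2) is absent, all parents of $c$ are then outsiders, and so lie in $C$.

Thus every factor of the law of $X_U$ that involves $C$ involves only $C\cup\{c\}$. It follows that $X_C\perp X_{T\setminus c}\mid X_c$. ∎

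For an ancestral call, apply the lemma to $G[A]$ with $T=S$. For an unrestricted call, apply it to $G$ with $T=S\cup\{k\}$. Adding $k$ creates no obstruction, because $k$ has no outsider neighbour and its children have no outsider parent. No outsider is attached to $k$, so we may take $c\neq k$. In both cases $P(X_\ell\mid X_S)$ depends on at most one coordinate, and Condition 2 holds.

The factorization implies that $X_k$ is a target on $S$. To check nondegeneracy, let $m\subsetneq S$. In an ancestral call, any member outside $m$ has a directed path to $k$ that avoids $m$. In an unrestricted call, either a neighbour of $k$ is missing from $m$, or a missing member has a common child with $k$ that lies in $m$. In each case, faithfulness gives a member with positive information. By Theorem 3.1(a), the call is safe.

### B.2 Calls with an obstruction

We construct tables on $\{0,1\}$, possibly with zero entries, for which finitely many strict inequalities force the selection of an outsider. By continuity, these inequalities persist on a nonempty open set of positive tables. That set contains faithful distributions, so the call is unsafe.

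**Step 1: a law on the obstruction.** Let $H$ be the obstruction, viewed as a subgraph. We call its two members $a,b$ the *terminals*. Let $E$ be the event $X_a=X_b=1$. We construct a law $R$ that factorizes over $H$, gives positive probability to all four values of $(X_a,X_b)$, and has an outsider $\ell$ with
$$D_\ell>\max(D_a,D_b),\qquad D_v:=\mathrm{KL}\big(R(X_v\mid E)\,\|\,R(X_v)\big).\tag{2}$$

1. *(O1) with collider $\ell$.* Each component of $H-\ell$ has a single source. Place independent fair bits at the two sources and copy them along the edges. Set $X_\ell=X_aX_b$. Then $D_\ell=\log4$ and $D_a=D_b=\log2$.
2. *(O1) without a collider.* Let all interior nodes equal one bit $X_\ell\sim\mathrm{Ber}(\delta^3)$. Given $X_\ell$, let $X_a,X_b$ be independent, each equal to $1$ with probability $1$ if $X_\ell=1$ and $\delta^2$ otherwise. This is a Markov chain along the path, so it factorizes over $H$. As $\delta\to0$, we have $R(X_\ell=1\mid E)\to1$. Hence $D_\ell\sim3\log(1/\delta)$, whereas $D_a=D_b\sim2\log(1/\delta)$. Fix a small $\delta$.
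3. *(O2).* Take independent $X_\ell\sim\mathrm{Ber}(1/4)$ and $X_b\sim\mathrm{Ber}(1/2)$, and set $X_a=\mathbf 1\{X_\ell=X_b\}$. Again $D_\ell=\log4$ and $D_a=D_b=\log2$.

**Step 2: connecting the target.** In an ancestral call, take directed paths from $a$ and $b$ to $k$ whose other nodes lie outside $A$, and which coincide after they first meet. Copying along these paths lets us realize any table $P(X_k\mid X_a,X_b)$ at the meeting point. We may therefore treat both terminals as parents of $k$.

In an unrestricted call, a terminal that is a child of $k$ has no outsider parent, and so is a source of $H$. For each terminal that is not adjacent to $k$, choose a common child with $k$ and call it the terminal's *alarm*. The two terminals may share an alarm.

An alarm lies outside $H$ unless it is the other terminal. Consider that case first, say $a\to b\leftarrow k$. Since $b$ is a source of $H$, acyclicity excludes cases 2 and 3. In case 1, take independent fair bits $X_a,X_k$, and set $X_b=X_a\oplus X_k$ and $X_\ell=X_a\oplus X_b$, copying along $H$ as before. Make all remaining nodes constant. Then $X_\ell=X_k$ and each member is independent of $X_k$, so the first selection is an outsider.

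Otherwise, fix a small $\pi>0$ and use the following tables.

- If every terminal that is a parent of $k$ equals $1$, then $X_k\sim\mathrm{Ber}(\pi)$. Otherwise $X_k=0$.
- The nodes of $H$ use the tables of $R$, except that a terminal that is a child of $k$ is set to $1$ when $X_k=1$.
- An alarm equals $1$ exactly when $X_k=1$ and some terminal assigned to it equals $0$.
- All remaining nodes are constant.

Let $K$ be the product of $1/R(X_v=1)$ over the terminals $v$ that are children of $k$. Multiplying the tables gives
$$\begin{aligned}P(X_k=0,X_H=x)&=(1-O(\pi))\,R(x),\\ P(X_k=1,X_H=x)&=K\pi R(x)\,\mathbf 1\{x_v=1\text{ for every terminal }v\text{ adjacent to }k\}.\end{aligned}\tag{3}$$

**Step 3: running the search.** Let $m$ be a set of alarms, and let $F_m$ be the event that they all equal $0$. Outside $F_m$ we have $X_k=1$, so
$$I(X_k;X_v\mid X_m)=P(F_m)\,I(X_k;X_v\mid F_m).$$
By (3), $P(F_m)=1-O(\pi)$ and $\pi_m:=P(X_k=1\mid F_m)=\Theta(\pi)$.

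For $v\in H$, let $Q$ be the law of $X_v$ given $F_m$, and let $Q_i$ be its law given also $X_k=i$. By (3), both $Q$ and $Q_0$ are within a factor $1+O(\pi)$ of $R(X_v)$. Thus $\mathrm{KL}(Q_0\|Q)=O(\pi^2)$, and
$$\begin{aligned}I(X_k;X_v\mid F_m)&=\pi_m\mathrm{KL}(Q_1\|Q)+(1-\pi_m)\mathrm{KL}(Q_0\|Q)\\&=\pi_m\mathrm{KL}\big(Q_1\,\|\,R(X_v)\big)+O(\pi^2).\end{aligned}\tag{4}$$
In particular, this information is $O(\pi)$.

Given $F_m$, an alarm outside $m$ equals $1$ with probability $\Theta(\pi)$, because $(X_a,X_b)$ has full support under $R$. When it does, it reveals that $X_k=1$. Its information is therefore $\Omega(\pi\log(1/\pi))$. For small $\pi$, the search first selects all the alarms.

Once $m$ contains all the alarms, (3) gives $Q_1=R(X_v\mid E)$. By (2) and (4), $\ell$ is then strictly more informative than $a$ and $b$. Every other unselected member is constant, so the next selection is an outsider. ∎

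## C Proof of Theorem 5.1

We write "whp" for "with probability tending to one". Estimates for a single node $k$ are uniform over the stated range of $k$.

### C.1 Preliminary bounds

Given an ancestral set $W$, call $\ell\notin W$ a *shortcut* if at least two edges lead from $W$ into $\mathrm{An}(\ell)\setminus W$. The latter set consists of the ancestors of $\ell$ in $G-W$.

**Lemma C.1.** *Let $(A,k)$ be an unsafe call. Let $W\supseteq S\cup\{k\}$ be ancestral, and suppose that the skeleton of $G[W]$ is a forest. Then $A$ contains a shortcut.*

*Proof.* Take an obstruction. Its terminals are connected in $G[W]$ without using its edges. In an ancestral call, use their directed paths to $k$. In an unrestricted call, use the edges into $k$ and into its children. Hence (O2), or an (O1) path inside $W$, would close a cycle in $G[W]$.

The obstruction is therefore an (O1) path with a maximal segment outside $W$. Since $W$ is ancestral, the edges at both ends of this segment point into it. The segment thus contains the unique collider $\ell$, and is directed towards $\ell$ from both ends. So $\ell$ is a shortcut. ∎

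To find $\mathrm{An}(v)$, start from $\{v\}$ and scan $v-1,v-2,\dots$, adding each node that has an edge into the current set. This reveals only potential edges that end in $\mathrm{An}(v)$. The size of the current set is a Markov chain that moves from $z$ to $z+1$ with probability $1-(1-p)^z$. The same chain describes an upward scan for the descendants of a set of earlier nodes.

**Lemma C.2.** *Let $Z_t$ be this chain, with $Z_0=s$. Then*
$$\mathbb EZ_t\le se^{pt},\qquad\mathbb EZ_t^2\le s(s+1)e^{2pt}.$$
*If $p=\Theta(\log d/d)$, $pt=\Theta(\log d)$ and $se^{pt}\le d^{1-\Omega(1)}$, then $Z_t=se^{pt}d^{o(1)}$ whp.*

*Proof.* The probability of an increment is at most $pZ_t$. Each step therefore multiplies $\mathbb EZ_t$ by at most $1+p$, and $\mathbb E[Z_t(Z_t+1)]$ by at most $1+2p$. This proves the moment bounds, and Markov's inequality gives the upper estimate.

For the lower estimate, fix $\epsilon\in(0,1)$ and put $N=\lceil se^{(1-\epsilon)pt}\rceil$, so that $pN\to0$. The time to reach $N$ is a sum of independent geometric variables with parameters $(1+o(1))pz$, for $s\le z<N$. Its mean is $(1-\epsilon+o(1))t$ and its variance is $O(p^{-2})=o(t^2)$. Apply Chebyshev's inequality. ∎

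The ancestors of $v$ form a tree unless a scanned node has two edges into the current set. Hence
$$\Pr\big(G[\mathrm{An}(v)]\text{ is not a tree}\big)\le dp^2e^{2pv}.\tag{5}$$
Counting directed paths with $h$ edges gives
$$\Pr(L(v)>h)\le\binom vh p^h\le(epv/h)^h.\tag{6}$$
The next lemma shows that no node has many ancestors and a low layer.

**Lemma C.3.** *For each fixed $\epsilon\in(0,1)$, whp every node satisfies $|\mathrm{An}(v)|\le d^\epsilon e^{L(v)/e}$.*

*Proof.* Whenever the scan adds a node, keep one of its edges into the current set, chosen uniformly. By symmetry, the head of this edge is uniform on the current set, and it does not affect later additions. Given $|\mathrm{An}(v)|=N$, the kept edges therefore form a random recursive tree on $N$ nodes. Its height $H_N$ is at most $L(v)$. We use the theorem that $H_N/\log N\to e$ in probability (Devroye, 1987; Pittel, 1994).

A violation at $v$ implies $N>d^\epsilon$ and $H_N\le e(1-\epsilon)\log N$. Put $r=\lceil\log^2N\rceil$ and $s=N^{1-\epsilon/2}$, and delete the kept edges among the first $2r$ nodes. The sizes of the resulting trees form a uniform composition of $N$ into $2r$ positive parts. Given their sizes, they are independent random recursive trees.

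For large $N$, the probability that at least $r$ of them have size at most $s$ is bounded by
$$\binom{2r}{r}s^r\,\frac{\binom{N-1}{r-1}}{\binom{N-1}{2r-1}}\le\Big(\frac{8rs}{N-2r}\Big)^r\le2^{-r}.$$
Each tree of size greater than $s$ has height greater than $e(1-\epsilon)\log N$ with probability at least $1/2$. A violation at $v$ thus has probability at most $2^{1-\epsilon^2\log^2d}$. A union bound over $v$ completes the proof. ∎

### C.2 Safe nodes

*Proof of (a).* Fix $k$ and reveal its outgoing edges. Start from the set consisting of $k$ and its children, whose size $s$ satisfies $\mathbb E[s(s+1)]\le(\lambda+2)^2$. Scan all nodes other than $k$ in decreasing order to obtain the ancestral closure $W$ of this set. The moment argument of Lemma C.2 gives
$$\mathbb E|W|^2\le(\lambda+2)^2e^{2\lambda}.$$

The graph $G[W]$ is a tree unless a child of $k$ has an edge into the current set, or another scanned node has two. This has probability at most $(p+dp^2/2)\,\mathbb E|W|^2$.

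The potential edges that end outside $W$ are unrevealed, except for those from $k$, which are absent. Given $W$, a node $\ell\notin W$ is therefore a shortcut with probability at most
$$\tfrac12p^2|W|^2\,\mathbb E\big[\,|\mathrm{An}(\ell)\setminus W|^2\;\big|\;W\big]\le p^2|W|^2e^{2\lambda}.$$
The set $W$ contains the boundary of every call at $k$. By Lemma C.1, the expected number of nodes with an unsafe call is at most
$$\big(\lambda+\lambda^2/2+\lambda^2e^{2\lambda}\big)(\lambda+2)^2e^{2\lambda}\le2(\lambda+2)^4e^{4\lambda}.\qquad∎$$

For $\alpha<1/4$ this bound is $o(d)$, which proves the first half of (c).

*Safe nodes in (b).* Let $k\le xd$ with $4\alpha x<1$, and choose $\alpha x<\gamma<\gamma'<1/4$. By (6), whp $L(k)\le\lceil e\gamma\log d\rceil$. By Lemma C.3, whp $k$ and all nodes in lower layers have at most $N=d^{\gamma'}$ ancestors.

Take $W=\mathrm{An}(k)$. By (5), $G[W]$ is whp a tree. Given $W$ and $G-W$, the potential edges from $W$ to its complement are still independent. The probability that $|W|\le N$ and some shortcut $\ell$ has $|\mathrm{An}(\ell)\setminus W|\le N$ is therefore at most $dp^2N^4=o(1)$. By Lemma C.1, whp all calls $(A_j,k)$ with $j<L(k)$ are safe.

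### C.3 Unsafe nodes

Put $w=\lfloor d/\sqrt{\log d}\rfloor$. For $p=\Theta(\log d/d)$, we have $pw\to\infty$ and $e^{pw}=d^{o(1)}$.

**Lemma C.4.** *Fix $1/4<\gamma<1/2$ and $\gamma'>\gamma$. Consider an Erdős–Rényi DAG on at most $d$ nodes, with $p=\Theta(\log d/d)$. Fix nodes $a<b\le a+w$ such that $pa=(\gamma+o(1))\log d$ and at least $w$ nodes follow $b$. Then whp there is a node $\ell$ with $L(\ell)\le e\gamma'\log d+2$ such that $\mathrm{An}(\{a,b,\ell\})$ contains a path from $a$ to $b$ with exactly one collider.*

*Proof.* Put $h=\lceil e\gamma'\log d\rceil$, and call $v<a$ *deep* if $L(v)>h$. By (6), this has probability at most $d^{-\delta}$ for a constant $\delta>0$. In particular, whp at most $w$ nodes are deep. For $u\in\{a,b\}$, let $T_u$ be the set of nodes $v<a$ that share an ancestor with $u$.

*The sets $T_u$ are large.* By Lemma C.2, the scan from $u$ down to $w+1$ whp finds $d^{\gamma+o(1)}$ ancestors. Each of the nodes $1,\dots,w$ independently has a child among them with probability $d^{\gamma-1+o(1)}$. So whp $B=\mathrm{An}(u)\cap\{1,\dots,w\}$ has at least $d^{\gamma-o(1)}$ elements. Also, whp $|\mathrm{An}(u)|\le d^{\gamma+o(1)}$.

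The edges into nodes outside $\mathrm{An}(u)$ are unrevealed. Starting from $B$, scan upwards through the $(1-o(1))a$ nodes between $w$ and $a$ that lie outside $\mathrm{An}(u)$. Since $2\gamma<1$, Lemma C.2 applies again. Hence $|T_u|\ge d^{2\gamma-o(1)}$ whp.

*Few elements of $T_u$ are deep.* Fix $v<u$ and reveal all edges into $\mathrm{An}(v)$. This determines $L(v)$. If $u$ and $v$ share an ancestor, some directed path to $u$ has its first node in $\mathrm{An}(v)$ and its other nodes outside. Such a path uses only unrevealed edges. The expected number of directed paths from a given node to $u$ is at most $p(1+p)^u$. The conditional probability of a shared ancestor is thus at most
$$|\mathrm{An}(v)|\,pe^{pu}=|\mathrm{An}(v)|\,d^{\gamma-1+o(1)}.\tag{7}$$
By Cauchy–Schwarz and Lemma C.2, the expected number of deep nodes in $T_u$ is at most
$$d^{\gamma-1+o(1)}\sum_{v<a}\big(d^{-\delta}\,\mathbb E|\mathrm{An}(v)|^2\big)^{1/2}\le d^{2\gamma-\delta/2+o(1)}.$$
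Taking $(v,u)=(a,b)$ in (7) also shows that whp $a$ and $b$ share no ancestor.

*Joining the two sets.* Fix $\zeta>0$ with $\frac12+\zeta<2\gamma$, and condition on the graph on $\{1,\dots,b\}$. Whp we can choose disjoint subsets of $T_a$ and $T_b$, each of size $\lceil d^{1/2+\zeta}\rceil$, that contain no deep node.

Call a node after $b$ *good* if it has a parent in each subset, and none of its parents is deep or has index at least $a$. The $w$ nodes following $b$ are independently good, each with probability at least
$$\big(\tfrac12pd^{1/2+\zeta}\big)^2(1-p)^{3w}=d^{-1+2\zeta+o(1)}.$$
So whp one of them, $\ell$, is good. It satisfies $L(\ell)\le h+1$.

Since $\ell$ shares an ancestor with each of $a$ and $b$, it is joined to each by a collider-free path in $\mathrm{An}(\{a,b,\ell\})$. Joining these paths where they first meet gives a path from $a$ to $b$ with at most one collider. It has exactly one, because $a$ and $b$ share no ancestor. ∎

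We need one more observation. The nodes within distance two of $k$ induce a tree unless $k$ lies in a connected unicyclic subgraph on at most five nodes. This has probability $O(\lambda^5/d)=o(1)$. All members of an unrestricted call lie within distance two of $k$. The same holds for the call $(A_{L(k)-1},k)$, whose members are the parents of $k$.

Consequently, for either call, the following holds whp. If $A$ contains a path with at most one collider between two neighbours of $k$, then that path contains an outsider. The portion between the members on either side of this outsider is (O1), so the call is unsafe.

*Completion of (b).* Let $k\ge xd$ with $4\alpha x>1$, and choose
$$1/4<\gamma<\gamma'<\gamma''<\min\{\alpha x,1/2\}.$$
By Lemma C.2, whp $k$ has at least $d^{\gamma''-o(1)}$ ancestors. Lemma C.3 then gives $L(k)>e\gamma'\log d+2$ whp.

Whp $k$ has two parents $a<b$ among the $w$ nodes following $\lfloor\gamma\log d/p\rfloor$. The graph on $\{1,\dots,k-1\}$ is independent of the parent set of $k$, so Lemma C.4 applies to it. Each of $a,b,\ell$ lies in a lower layer than $k$. The resulting path therefore lies in $A_{L(k)-1}$, and the call $(A_{L(k)-1},k)$ is whp unsafe.

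Together with Section C.2, this shows that for each $\epsilon>0$, all but $o(d)$ nodes in expectation are safe below position $(\frac1{4\alpha}-\epsilon)d$ and unsafe above position $(\frac1{4\alpha}+\epsilon)d$. Markov's inequality proves (b).

*Completion of (c).* Let $\alpha>1/4$ and $k\le d-2w$, and choose $1/4<\gamma<\min\{\alpha,1/2\}$. Whp $k$ has two children $a<b$ in $(d-2w,d-w]$. The graph $G-k$ is independent of the edges at $k$. Delete its edges independently so that the edge probability becomes $\gamma\log d/d$.

By Lemma C.4, whp the remaining graph contains a path from $a$ to $b$ with one collider. This is also a path in $G$ that avoids $k$, so the unrestricted call at $k$ is whp unsafe. Since $w=o(d)$, Markov's inequality completes the proof. ∎
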